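# The asymptotic worst-case ratio between the 1,2-TSP and its subtour relaxation is 10/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the symmetric traveling salesman problem in which every edge costs 1 or 2. We prove that an optimal tour costs at most 10/9 times the value of the subtour relaxation, rounded up to the next integer. Known examples attain 10/9 with arbitrarily many nodes, so the asymptotic integrality gap is exactly 10/9. This proves a conjecture of Qian, Schalekamp, Williamson and van Zuylen up to the rounding, which we do not remove in general. The result follows from an exact theorem: in every unweighted graph, the natural linear programming relaxation of the maximum linear forest problem has value at most 9/8 times the optimum, and 9/8 is best possible.

## 1 Introduction

Let V be a set of n ≥ 3 nodes, and let c assign a cost to each edge of the complete graph on V. The traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle, or tour. We write TOUR for its cost. Let δ(v) be the set of edges at node v, let E(S) be the set of edges with both ends in S, and let x(F) be the sum of x_e over e ∈ F. The subtour relaxation, whose value we call SUBT, is

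$$\min\{cx:\ x(\delta(v))=2\ \ (v\in V),\quad x(E(S))\le |S|-1\ \ (\emptyset\ne S\subsetneq V),\quad x\ge0\}.$$

For metric costs, TOUR/SUBT is conjectured to be at most 4/3. As evidence, Boyd and Carr [2] proved this bound with a cheapest 2-matching in place of the tour, and noted that the true constant for 2-matchings lies between 10/9 and 4/3. Schalekamp, Williamson and van Zuylen [9] showed that it is 10/9.

The extremal example is an instance of the *1,2-TSP*, in which all costs are 1 or 2. Williamson [10] gave such instances on 9j nodes for every j. For the 1,2-TSP it is believed that the constant for 2-matchings is also the constant for tours.

**Conjecture 1** (Qian, Schalekamp, Williamson and van Zuylen [8]). *For the 1,2-TSP, TOUR ≤ (10/9) SUBT.*

Qian et al. [8] prove a bound of 5/4, improve it to 26/21 when SUBT < n + 1/2, and verify the conjecture by computer for n ≤ 12. Mnich and Mömke [6] obtain 7/6 for half-integral solutions of a slightly strengthened relaxation. They also obtain 10/9 when SUBT = n and some optimal solution has subcubic support. The approximation ratios 8/7 of Berman and Karpinski [1] and 11/10 + ε of Zhong [11] are measured against TOUR, so they do not bound TOUR/SUBT.

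We prove that every instance of the 1,2-TSP satisfies

$$\mathrm{TOUR}\le\left\lceil \tfrac{10}{9}\,\mathrm{SUBT}\right\rceil. \tag{1}$$

Hence the worst ratio on n nodes has limit superior exactly 10/9. The rounding is unnecessary when SUBT ≥ n + 4/5, but Conjecture 1 in its exact form remains open.

We obtain (1) from a result on *linear forests*, that is, edge sets of node-disjoint paths. For the induction we allow capacities. An *instance* is a simple graph G = (V, E) with a capacity b(v) ∈ {1, 2} at each node. A *forest* will always mean an acyclic edge set F with deg_F(v) ≤ b(v) for all v. Let LF be the largest size of a forest, and let

$$\mathrm{FLF}=\max\{x(E):\ x(\delta(v))\le b(v)\ \ (v\in V),\quad x(E(S))\le|S|-1\ \ (\emptyset\ne S\subseteq V),\quad x\ge0\}.$$

Our main theorem states that an instance with ℓ nodes of capacity 1 satisfies

$$8\,\mathrm{FLF}\le 9\,\mathrm{LF}+\ell. \tag{2}$$

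The relaxation can gain at most 1/2 for each unit of capacity that a maximum forest leaves unused. We show that in a smallest counterexample to (2), all but at most two of these units can be given five nodes each, with no node used twice.

This plan is modeled on Gallai's lemma and on the use of edge-maximal graphs in matching theory (see [5]). The elementary moves are Pósa's rotations [7], which are applied to linear forests in [3]. The closest earlier argument is Zhong's [11], who maximizes the overlap of a forest with an optimal tour and finds five nodes at a path end that cannot advance. We have no good tour to compare with, so we build the comparison graphs ourselves and improve them step by step.

Section 2 proves the exchange result that makes this possible. Section 3 proves (2), deduces (1), and shows that both constants are best possible.

We end this section with some terminology. The components of a forest F are paths, possibly single nodes. A node v has b(v) − deg_F(v) *holes*. A cycle is *short* if it has at most four edges, and *long* otherwise. A set Z of nodes of capacity 2 is a *ring* if it is spanned by a cycle or a single edge and is the node set of a component of some maximum forest. Every maximum forest has the following two properties, since otherwise it could be enlarged.

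**(H1)** Two adjacent nodes with holes are the two ends of one component, and the nodes of this component form a ring.

**(H2)** If the nodes of a component form a ring Z, then no neighbor of Z outside Z has a hole.

## 2 Hooks and guides

In a five-node path a u z u′ a′, we call z the *center* and u, u′ the *arms*. Such a path of G is a *hook* of a forest F if

- its five nodes have capacity 2,
- au, zu′, u′a′ ∈ F and deg_F(u) = 1, and
- F + uz has no short cycle.

The edge uz is the *chord* of the hook, and the hook *pays* for the hole at u. A *state* is a maximum forest F with a family of node-disjoint hooks. We write F⁺ for F together with their chords.

A *guide* consists of a graph K on V, a family of node-disjoint five-node paths of K called *cores*, and an integer *allowance* α(v) ≥ 0 at each node. The nodes of the cores must have capacity 2. One node of positive allowance may be named the *root*. Put b⁺(v) = 3 if v is the center of a core, and b⁺(v) = b(v) otherwise. We require:

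**(G1)** deg_K(v) ≥ b⁺(v) − α(v) for all v, and deg_K(v) ≤ b⁺(v) for all v except the root.

**(G2)** Every cycle of K through a node of allowance 0 is long, and contains a center, the root, or a neighbor of the root in G.

**(G3)** If an edge of K is not in G, both of its ends have allowance at least 2.

Every state yields a guide. Take K = F⁺, let the hooks be the cores, and let α count the unpaid holes. To check (G2), note that a cycle of F⁺ contains a chord uz, and with it the nodes a, u, z. A cycle with one chord is long by definition, and a cycle with more has at least six nodes. A guide remains a guide when allowances are increased.

Given a guide, call a maximum forest *admissible* if it has a hole at the root. If there is no root, every maximum forest is admissible.

**Proposition 2.** *If a guide has an admissible forest, then there is a state with at most α(v) unpaid holes at each node v, whose forest F is admissible and maximizes |F ∩ K| among admissible forests.*

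**Proof.** Call an admissible forest F *optimal* if it maximizes |F ∩ K|. Edges of K \ F are *missing*, and edges of F \ K are *stray*. At each node v, declare as many holes as possible, up to α(v), to be *excused*. The remaining holes are *active*.

Suppose p has an active hole. By (G1) and (G3), p has a missing edge, and all its missing edges are in G. If p is not isolated in F, then b(p) = 2 and α(p) = 0, so p is not the root.

Let F be optimal, and let pq be a missing edge of G, where p has a hole that is not the only hole at the root. If F + pq contains a cycle, we call it the *loop* of pq. A *pivot* adds pq and deletes an edge of F at q. If there is a loop, the deleted edge is the one on the loop. Otherwise q has no hole, by (H1), and any of its edges may be deleted. The result is admissible. Thus *every edge that a pivot can delete is in K*, and the result is again optimal.

Consequently, a missing edge pq at an active hole p has one of three types.

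- **(a)** The node q is a *full* center: a center with two edges in F, both in K. Then pq is the only missing edge at q.
- **(b)** There is a loop, and q has either an excused hole or a stray edge leaving the loop. We call the loop *blocked*.
- **(c)** There is a loop, and q has an active hole. Then the loop lies in K, for otherwise we could exchange one of its stray edges for pq.

An active hole is *dirty* if its node has a stray edge. A dirty hole has at least two missing edges, none of type (c).

*Claim 1. If p′q′ is a missing edge at an active hole p′, then q′ is not on a blocked loop of another active hole.*

Suppose q′ lies on the blocked loop of pq. The node p′ is not on this loop. If q has a hole, this contradicts (H2). Otherwise add pq and delete the stray edge at q, so that the loop becomes a component. Then add p′q′ and delete an edge of the loop at q′. This gives an admissible forest with more edges in K.

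*Claim 2. An active hole p has at most one short loop. If it has one and is not dirty, the loop has the form p e f q with ef stray.*

Two short loops would come from a path p e q₁ q₂ in F with pq₁ and pq₂ missing. The pivot on pq₂ deletes q₁q₂, so pq₁q₂ is a triangle of K, contrary to (G2). For the second statement, the loop edges at p and at q all lie in K, while the whole loop does not.

*Claim 3. An arm u with an active hole is not isolated. If the hole is dirty, the edge ua from u to the end of its core has a blocked loop.*

If u is isolated or dirty, then ua is missing. It is not of type (a), since a is not a center. Both statements follow.

Call a hole *settled* if it is excused, or is active and has a long blocked loop. Call an optimal forest *best* if it has as many settled holes as possible. A pivot at an unsettled hole changes no stray edge and, by Claim 1, leaves every settled hole settled. It therefore takes a best forest to a best forest, in which the moved hole is again unsettled.

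An unsettled hole is *ready* if it is at an arm u, the edge uz to the center of its core is missing, z is full, and uz has no short loop.

*Claim 4. In some best forest, every unsettled hole is ready.*

Take a best forest with as many ready holes as possible, and suppose an unsettled hole p is not ready. We first arrange that it has an edge of type (a) without a short loop.

- If p is dirty, this already holds, by Claim 2. It also holds if p has no short loop and no edge of type (c).
- If p has a short loop and is not dirty, a pivot on that loop makes the hole dirty.
- Suppose p has an edge pq of type (c). Its loop spans a component. The hole at q is not settled, since the component has no stray edge or excused hole. It is not ready either, since an arm at q would have qp as its only missing edge. By (H2) the loop avoids the root and its neighbors, so by (G2) it contains a center z. Add pq and delete a loop edge at z. The new forest is best, so α(z) = 0. The third edge of K at z is of type (a), and by (G2) it has no short loop. We continue with the hole at z.

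Now let pz denote the edge obtained, with z a full center. If p is an arm of z, the hole is ready. If not, both edges from z to its arms are in F. A pivot deletes one of them and makes the hole ready.

It remains to check that a hole at u which was ready, with center z₀, is still ready. Reopening a component of type (c) does not affect it, by (H2). Each of our pivots adds an edge pq with p ≠ u and deletes an edge qf, where f has a stray edge or is an arm. So neither q nor f is z₀. Neither of them is u, because the pivot is not of type (c) and u cannot become isolated. Thus the edges at u and z₀ are unchanged.

If uz₀ now had a short loop, then u would not be dirty, by Claims 2 and 3. The middle edge of the loop would therefore be stray, and the loop would have been present before. So the number of ready holes has increased, which proves Claim 4.

Fix a forest F as in Claim 4. We give each active hole a *target*. For a settled hole p, choose an edge pq with a long blocked loop and take q. For a ready hole, take its center. Different holes have different targets.

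Call an active hole *looped* if the edge to its target has a loop containing no other target. By Claim 1, all settled active holes are looped. The loop p₁p₂…p_k of a looped hole p₁ is long, and we pay for the hole with the hook

$$p_2\ p_1\ p_k\ p_{k-1}\ p_{k-2}.$$

Now consider a ready hole u that is not looped, with center z and other arm u′. At most two pivots move it to u′. One pivot suffices unless uz has a loop that avoids zu′. In that case the loop contains the target q of another hole p. This hole is ready, since a blocked loop from p to q would contain z. Pivot on pq. If p was on another component, uz now has no loop. If p was the other end of the same component, the loop of uz now passes through u′. Either way, a pivot on uz can delete zu′.

For w ∈ {u, u′} we thus have a best forest F_w with our hole at w, where F_u = F. In F_w every target is still joined to its hole by a missing edge, and every edge of F_w \ F meets a target. By Claim 3, w has a neighbor e(w) in F_w. The edge from w to e(w) was not added by the pivots, so it lies in F. We pay for the hole with the hook

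$$e(u)\ u\ z\ u'\ e(u').$$

Its nodes are distinct because F + uz has no short cycle.

Call e(w) *foreign* if it is not the end of the core next to w. Then w is dirty in F_w, and Claim 3 gives a short blocked loop L_w running from w through e(w) to that end of the core. By Claims 1 and 2, L_w contains no target. Hence this path lies in F. In particular, e(w) has capacity 2 and both its neighbors in F lie on L_w.

Finally we show that the hooks are disjoint.

*Two looped holes.* If their loops met, they would be initial segments from the two ends of one path, and each would contain the other's target.

*One looped hole.* Let its loop be L and its target q. The nodes u and z of the other hook are outside L. So if that hook meets L, one of its edges in F enters L, necessarily at q. This edge is stray unless q is a center, so it is not an edge of the core. Then q is a foreign node, and foreign nodes are not targets.

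*No looped hole.* The cores are disjoint, so a common node is a foreign node e(w) of one of the hooks. The center of the other hook is not on L_w. Neither are its arms: each has a hole or is joined to that center in F, so it is not an inner node of L_w, and the two ends of L_w belong to the first core. Thus e(w) is not that center, one of its arms, or a neighbor in F of one of its arms.

Every active hole is now paid for. ∎

**Corollary 3.** *Suppose some state has all its unpaid holes in a node set U, and let Z be a ring. Then G − Z has a state whose unpaid holes are all at nodes of U with no neighbor in Z.*

**Proof.** Delete from G all edges meeting Z. Apply Proposition 2 to the guide of the given state, with allowance 2 on Z and its neighbors. Adding a spanning path of Z to the resulting forest gives a maximum forest of G, so (H2) applies. ∎

## 3 Main Result

We first prove a structural theorem, and then show that it applies to a smallest counterexample to (2). Write m = LF. An instance is *reduced* if G is connected and the following hold.

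**(R1)** For each node t and each clique Q of neighbors of t, possibly empty, some maximum forest has a hole at t and no edge from t to Q.

**(R2)** For any two nonadjacent nodes, some maximum forest has holes at both, in different components.

**(R3)** Let t v r w be a 4-cycle on nodes of capacity 2, with v and w nonadjacent. Then some forest has at least m − 2 edges, of which none joins two of these four nodes and at most one meets {t, r}.

**Theorem 4.** *For each node t of a reduced instance, there is a state with all its unpaid holes at t.*

**Proof.** Call a node set *sufficient* if it contains all unpaid holes of some state. We show that if R ∪ {s} is sufficient and t is adjacent to s, then R ∪ {t} is sufficient. Since V is sufficient, the theorem follows by removing the leaves of a spanning tree one at a time.

Suppose that R ∪ {t} is not sufficient. By (R1) and Proposition 2,

(∗) *no guide for G with root t has α = 0 outside R ∪ {t}.*

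Take the guide of a state for R ∪ {s}, make t the root with allowance 2, and apply Proposition 2. The resulting state must have holes at both s and t. By (H1), t lies in a ring. Let Z be a largest ring containing t.

By Corollary 3, G − Z has a state with all unpaid holes in R. Let K_Z be its guide, with the nodes of Z added as isolated nodes of allowance 2. If |Z| ≥ 5, we could add a spanning cycle of Z and lower the allowance on Z − t to 0, contrary to (∗). So |Z| ≤ 4, and there are two cases.

**Case 1: P = Z − t is a clique.**

Let Q be the set of neighbors of t in P. Then Q = P if |P| ≤ 2, and |Q| ≥ 2 if |P| = 3. Delete from G the edges from t to Q. By (R1), there is still a forest with m edges and a hole at t. Apply Proposition 2 in this graph, with root t, to the guide K consisting of K_Z and all edges of P. We obtain a state F of G, in which some p ∈ P must have a hole.

Let q ∈ P − p with pq ∉ F. Every edge that a pivot on pq can delete is in K, and q has at most one edge in K other than pq. Hence q lies on the path of F starting at p, and its predecessor is in P. It follows that this path begins with all the nodes of P.

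We may assume p ∈ Q, by exchanging the first two nodes if necessary. By (H1) the path ends at t, and its nodes form a ring. The node before t is not in P, since F has no edge from t to Q. This ring is larger than Z, a contradiction.

**Case 2: Z is spanned by a cycle t v r w, with v and w nonadjacent.**

Let Γ be G without the edges that have both ends in Z. A *subinstance* is obtained from Γ by deleting some edges that meet Z and lowering some capacities on Z to 1. A state of a subinstance is *tame* if its unpaid holes are in R ∪ Z. Since K_Z is a guide for every subinstance, every subinstance has a tame state.

*Claim 5. No tame state F has all of the following properties, and the same holds with v and w interchanged.*

1. *The node v has degree 1 and is not an arm.*
2. *The nodes t, r, w have degree at most 1 and lie in no hook.*
3. *Neither t, r nor v, w have a common neighbor in F.*

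We turn such a state into a guide that violates (∗). Start with K = F⁺. If v is a center, then by (H1) and (H2) its component in K is a cycle avoiding t, r and w. Otherwise v has degree 1 in K. If t is joined in K to a center, delete that edge and stop regarding that hook as a core. This preserves (G2), since the former center is a neighbor of the root t.

Call the pair v, t, or the pair r, w, *close* if K joins it by a path of at most three edges. A center on such a path would be an inner node, followed in one direction by an arm and then by an end of its core. That end would be v, so the center would be joined to t, which we have excluded. Hence the path contains no center. It is therefore a whole component of K and meets no core.

Add edges to K as follows.

- If r and w are isolated, add vr, rw and wt.
- If only r is isolated, add vr and rw.
- If only w is isolated, add rw and wt. If v, t is not close, also add vt. If it is close, add vr instead and make v′ v r w t a new core, where v′ is the neighbor of v in F.
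- If neither is isolated, add vt and rw, unless one of these pairs is close. In that event add vr and wt.

In each case v, r and w reach degree b⁺, and every new cycle contains a neighbor of t. Before the addition, paths of K between nodes of Z had at least two edges, and at least three for the pairs in property 3. Together with our description of close pairs, this shows that every new cycle is long. We obtain a guide with root t and α = 0 outside R ∪ {t}. This proves Claim 5.

We now reach a contradiction in three steps.

*Step 1.* By (R2), some maximum forest F has holes at v and w in different components. We delete at most two of its edges to obtain a forest of Γ that has property 3 and degree at most 1 at each node of Z.

If tr ∈ F, then F has at most one other edge inside Z, and we delete these edges. Otherwise we treat t and r in turn. Each has at most one edge to {v, w}, which we delete if it is present. If it is not, we delete another edge at that node, if there is one, preferring an edge to a common neighbor of t and r. A common neighbor could survive only if both t and r had an edge to {v, w}. But then F would contain a cycle or a path from v to w.

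Form the subinstance that keeps only the surviving edges at Z and has capacity 1 on Z. It has a tame state A with at least m − 2 edges. By Claim 5, v and w are isolated in A. If t or r were also isolated, adding a spanning path of Z would give a forest with more than m edges. So A contains edges tt′ and rr′, with t′ ≠ r′.

*Step 2.* Take a forest given by (R3), and let g be its edge at {t, r}, if any. If g ends at t′ or r′, replace it by tt′ or rr′, respectively. Form the subinstance in which t and r have capacity 1 and no edge other than g. It has a tame state B with at least m − 2 edges.

One of t and r is isolated in B. As in Step 1, v and w cannot both be isolated as well. By symmetry, assume that v is not isolated in B.

*Step 3.* Let Γ′ be the subinstance in which w has no edges, and t and r have capacity 1 and only the edges tt′, rr′ and g. The nodes t and r have no common neighbor in Γ′.

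Suppose first that a tame state F of Γ′ has at least m − 1 edges. Then v has degree 2, for otherwise one of F + vt + wr and F + vr + wt would be a forest of G with more than m edges. Similarly r is not isolated, for otherwise F + tw + wr would be such a forest. But then F⁺ + tw + wr violates (∗).

So maximum forests of Γ′ have m − 2 edges, and A is one with a hole at v. Take the guide of B, with root v and α(v) = 1. Give allowance 2 to t, r, w and all neighbors of w in Γ. This is a guide for Γ′, and Proposition 2 gives a state D. The node v has a hole in D, but at most one unpaid hole, so it has degree 1. If a hook pays for its hole, discard that hook. Now D has properties 1–3.

By Claim 5, D is not tame, so some neighbor y ∉ Z of w has a hole. In the forest D + yw, all four nodes of Z have degree at most 1, and its paths link at most two pairs of them. We add one of the matchings {vt, wr} and {vr, wt}, which brings the number of edges to m + 1.

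If at most one pair is linked, one of these matchings creates no cycle, which is impossible. If two pairs are linked, one of them creates a single cycle, which contains Z and y. Deleting an edge of this cycle shows that its nodes form a ring larger than Z. This is the final contradiction. ∎

We can now prove the main theorem.

**Theorem 5.** *Every instance with ℓ nodes of capacity 1 satisfies 8 FLF ≤ 9 LF + ℓ. In particular, FLF ≤ (9/8) LF when all capacities are 2.*

**Proof.** Choose a counterexample of least total capacity and, subject to this, with the most edges. Let m = LF, and let x attain FLF. We show that the instance is reduced.

The graph is connected, since otherwise one of its components would be a counterexample. Adding an edge does not decrease FLF, so it must increase LF. This gives (R2).

For (R1), delete the edges from t to Q and lower b(t) by 1, removing t if its capacity becomes 0. By Edmonds' theorem [4], the intersection of two matroid polytopes is the convex hull of the common independent sets. So x is a convex combination of acyclic edge sets with at most b(t) edges at t.

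If such a set contains tq and tq′ with q, q′ ∈ Q, replace these two edges by qq′. Otherwise delete one of its edges at t, if any, preferring an edge to Q. The set stays acyclic, loses at most one edge, and has no degree increased. Averaging the new sets shows that the new instance has fractional value at least FLF − 1. Its number of nodes of capacity 1 is at most ℓ + 1. If its forests had at most m − 1 edges, it would be a smaller counterexample. This gives (R1).

For (R3), let Z = {t, v, r, w}. Put μ = x(E(Z)), and let ν be the total weight of the other edges at t and r. Then μ ≤ 3. Also μ + ν ≤ 4, because every edge of E(Z) meets {t, r}.

Delete E(Z), and identify t and r into one node of capacity 1, merging parallel edges. If ν > 1, divide the weights at the new node by ν. The vector remains feasible, because a node of fractional degree at most 1 cannot cause a violated set constraint. Its value falls by max{μ, μ + ν − 1} ≤ 3. If the forests of the new instance had at most m − 3 edges, it would be a smaller counterexample. This gives (R3).

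Let k be the number of holes of a maximum forest, and let N be the number of nodes of capacity 2. Then

$$m+\ell=N+\tfrac12(3\ell-k).$$

The degree constraints give FLF − m ≤ k/2, and the constraint for S = V gives FLF − m ≤ (k + ℓ)/2 − 1. Since we have a counterexample,

$$m+\ell<\min\{4k,\ 4k+4\ell-8\}. \tag{3}$$

If ℓ = 0, then k is even, and k ≥ 4 by (3). Theorem 4 gives at least k − 2 disjoint hooks, so N ≥ 5(k − 2). Then m ≥ 9k/2 − 10 ≥ 4k − 8, contrary to (3).

If ℓ ≥ 1, apply Theorem 4 at a node of capacity 1. This gives N ≥ 5(k − 1), and hence

$$m+\ell\ \ge\ \tfrac92k+\tfrac32\ell-5 .$$

As k ≥ 1, this contradicts (3) for ℓ = 1 and for ℓ ≥ 3. For ℓ = 2 the number k is even, and the only possibility left is

$$k=2,\qquad N=5,\qquad m=5,\qquad x(E)>47/8 .$$

We exclude it directly. Let y₁, y₂ be the nodes of capacity 1, and let W be the set of the other five. Since m = 5, there is no Hamiltonian path from y₁ to y₂. In the state given by Theorem 4 for y₁, that node is isolated and the other nodes form a path starting at y₂. The chord of the hook closes a 5-cycle on W. Thus y₂ has a neighbor in W, and by symmetry so does y₁. A neighbor of y₁ and a neighbor of y₂ cannot be consecutive on the cycle.

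Let βᵢ ≤ 1 be the weight of the edges from yᵢ to W, and let β = β₁ + β₂. The degree constraints at y₁ and y₂ give x(E) ≤ x(E(W)) + 1 + β/2. Since x(E(W)) ≤ 4, we get β > 7/4, and therefore

$$\beta_1,\beta_2>3/4,\qquad x(E(W))+\beta>5. \tag{4}$$

If y₁ and y₂ had only one neighbor in W between them, then x(E(W)) + β ≤ 2 + 3. So we can label the cycle w₀w₁w₂w₃w₄ with y₁ adjacent to w₀ and y₂ adjacent to w₂. The only neighbors of w₁ are w₀ and w₂, since any other edge at w₁ yields a Hamiltonian path from y₁ to y₂.

If neither yᵢ is adjacent to w₃ or w₄, every edge meeting W other than w₃w₄ meets {w₀, w₂}. Then x(E(W)) + β ≤ 5, contrary to (4). So, up to symmetry, y₁ is adjacent to w₄. As before, the only neighbors of w₃ are now w₂ and w₄. Also, w₂ is the only neighbor of y₂ in W.

The total slack in the degree constraints is 12 − 2x(E) < 1/4. Since w₁ and w₃ have only two edges each, the edges w₁w₂ and w₃w₂ have total weight greater than 7/4. Together with β₂ > 3/4, this violates the degree constraint at w₂. ∎

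The constant 9/8 cannot be lowered. Consider the *net*, a triangle with one pendant edge at each node. It has LF = 4, while weight 1/2 on the triangle and 1 on the pendant edges gives FLF ≥ 9/2.

**Corollary 6.** *Every instance of the 1,2-TSP satisfies TOUR ≤ ⌈(10/9) SUBT⌉. If SUBT ≥ n + 4/5, then TOUR ≤ (10/9) SUBT.*

**Proof.** Let G be the graph of the edges of cost 1, with all capacities 2. A maximum forest of G extends to a tour, so TOUR ≤ 2n − LF. Let x be an optimal subtour solution, and let X ≤ n be its total weight on G. Then SUBT = 2n − X ≥ n.

If X ≤ n − 1, the restriction of x to G shows that FLF ≥ X. By Theorem 5,

$$\mathrm{TOUR}\le 2n-\tfrac89X=\mathrm{SUBT}+\tfrac19X\le\tfrac{10}9\,\mathrm{SUBT}.$$

If X > n − 1, scaling that restriction down gives FLF ≥ n − 1. Hence

$$\mathrm{TOUR}\le\frac{10n+8}{9}=\frac{10}{9}\Bigl(n+\frac45\Bigr).$$

As TOUR is an integer, it is at most ⌈10n/9⌉. ∎

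For completeness we recall why 10/9 is attained for arbitrarily large n (compare [10]). Take a 2-connected cubic graph on 2j nodes, replace each node by a triangle, and subdivide each original edge once. Give the edges of this graph on 9j nodes cost 1, and all other pairs cost 2.

Weight 1/2 on the triangles and 1 on the remaining edges of cost 1 puts weight 2 at every node and at least 2 on every cut. So SUBT = 9j. The edges of cost 1 split into 2j nets, and a tour uses at most four edges of each. So TOUR ≥ 10j.

Thus Conjecture 1 gives the correct asymptotic constant. Any counterexample to its exact form must have n ≤ SUBT < n + 4/5, and can exceed the conjectured bound by at most 8/9. We do not know whether one exists.
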